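# How Well Can a Cascade Defer Without Knowing Its Second Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade runs a cheap classifier first and passes selected inputs to an expensive one. The usual selection rule thresholds the first model's confidence. This rule is *oblivious*: it uses no knowledge of the second model. When it fails, is the fault with confidence, or with obliviousness? We answer this for $L$-class cascades in which both models output exact posteriors and the second sees additional, conditionally independent evidence. For $L\ge3$, confidence is optimal for every first model precisely when this evidence reveals either the label or nothing. If the evidence treats all classes alike, the logit margin is, up to tie-breaking, the only score that always retains a fixed fraction of the optimal accuracy gain. That fraction is exactly $1/(L-1)$. Randomising the score improves it to $\Theta(1/\log^2L)$, which is optimal among all oblivious rules. We also characterise the guarantees that can hold independently of $L$. If the second model may be a specialist, the optimal loss factor rises to $(1+o(1))L^2\ln L$.

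## 1 Introduction

Cascades lower the average cost of inference by reserving a large model for a fraction of the inputs. A *deferral rule* chooses those inputs. The standard choice is to defer when the small model's largest predicted probability is low.

Jitkrittum et al. [1] showed that the optimal rule instead thresholds the difference between the two models' probabilities of being correct. They identified settings where confidence approximates this difference poorly: specialist second models, label noise, and distribution shift. As a remedy, they trained *post-hoc* rules on the second model's outputs.

This remedy gives up a useful property. An oblivious rule needs no labels and no training queries to the second model, and it stays fixed when that model is replaced. Confidence is only one such rule, so its failures do not show that the property has to be given up. We therefore ask: *how much of the optimal post-hoc rule's gain can the best oblivious rule guarantee?*

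We study this question when the second model refines the first with additional evidence. We call the second model a *generalist* if that evidence is symmetric in the classes. Our contributions are:

(i) We determine when a single score suffices (§4.1). With three or more classes, confidence can miss the entire available gain, even for a generalist with exact posteriors. The best score against generalists is the logit margin, which loses a factor of exactly $L-1$.

(ii) We show that the best oblivious rule loses a factor $\Theta(\log^2L)$ against generalists (§4.2). We then remove the dependence on $L$ (§4.3). When the optimal gain per deferral is $\gamma$, a fraction of order $\varphi(\gamma)$ can be guaranteed if and only if $\sum_k k\,\varphi(2^{-k})<\infty$.

(iii) We quantify the specialist failure mode of [1]. Without symmetry, the best oblivious rule loses a factor $(1+o(1))L^2\ln L$ (§4.4).

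| Deferral rule | Against generalists | Against all evidence |
|---|---|---|
| Confidence or entropy | $\infty$ | $\infty$ |
| Best single score | $L-1$ | $\infty$ |
| Best oblivious rule | $\Theta(\log^2L)$ | $(1+o(1))L^2\ln L$ |

*Table 1: Worst-case ratio of the optimal accuracy gain to the rule's gain at the same deferral rate, for $L\ge3$.*

## 2 Background and Related Work

Let $(x,y)$ be a labelled example with $y\in[L]$ and $L\ge2$. Two models output probability vectors $p^{(1)}(x),p^{(2)}(x)\in\Delta_L$ and predict $h^{(i)}(x)=\arg\max_{y'}p^{(i)}_{y'}(x)$, with ties broken in a fixed order. We abbreviate $p=p^{(1)}(x)$, write $\mu$ for its law, and denote its sorted entries by $p_{(1)}\ge\dots\ge p_{(L)}$.

### 2.1 Deferral Rules

A deferral rule is a measurable map $r\colon\Delta_L\to[0,1]$, giving the probability of invoking model 2. Its *rate* is $\mathbb E[r(p)]$. Following [1], we compare the accuracies of rules at a given rate $\tau\in(0,1)$.

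Post-hoc rules are fitted to the second model [1, 2]. We call a rule *oblivious* if it is chosen knowing only $L$, $\mu$ and $\tau$.

### 2.2 Score-Based Cascades

A *score* is a fixed measurable function $S\colon\Delta_L\to\mathbb R$. Its rule $r_S$ defers above a threshold, does not defer below it, and defers with a constant probability at it, so that the rate is $\tau$.

Confidence-based deferral uses $S=1-p_{(1)}$, as in Chow's rule [3]. Alternatives include the entropy, the probability gap $p_{(2)}-p_{(1)}$, and
$$u(p)=p_{(2)}/p_{(1)}.$$
Deferring on large $u$ is the same as deferring on a small *logit margin*, the gap between the two largest logits.

A *randomised score* draws $S$ from a fixed distribution for each input and applies $r_S$. The resulting rule is oblivious and has rate $\tau$.

## 3 Optimal Deferral under Added Evidence

We first describe how the two models are related. We then derive the optimal post-hoc rule, which will be our benchmark.

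### 3.1 The Evidence Model

Let $x=(x_1,s)$, where $s$ is independent of $x_1$ given $y$. We assume that
$$p^{(1)}(x)=\mathbb P(y=\cdot\mid x_1),\qquad p^{(2)}(x)=\mathbb P(y=\cdot\mid x_1,s).$$
Let $Z_y(s)$ be the density of $s$ given $y$ with respect to a reference probability measure $Q$. Bayes' rule gives $p^{(2)}_y\propto p_yZ_y$, so model 2 adds new logits to those of model 1.

Expectations over $Z=(Z_1,\dots,Z_L)$ are always taken under $Q$. Thus $Z\ge0$ and $\mathbb EZ_y=1$ for every $y$. Conversely, every such $Z$ can occur with every $\mu$: draw $x_1=p\sim\mu$, then $y\sim p$, then $s\sim Z_y\,dQ$.

**Generalists.** We call $Z$ a *generalist* if its coordinates are exchangeable. Examples include a hint equal to the label with some probability and uniform otherwise, and a one-hot encoding of the label in isotropic Gaussian noise. Unrestricted $Z$ also covers *specialists*, whose evidence concerns particular classes.

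**Why an assumption is needed.** Suppose the evidence could depend freely on $x_1$. It could then be perfect on one of $N$ equally likely inputs and useless on the rest. At rate $1/N$, every oblivious rule would lose a factor $N$, even with two classes.

### 3.2 The Optimal Post-Hoc Rule

**Proposition 3.1.** *Define the gain*
$$g_Z(p)=\mathbb E\big[\max_y p_yZ_y\big]-\max_yp_y\ \ge 0.\tag{1}$$
*A rule $r$ has accuracy $\mathbb P(y=h^{(1)}(x))+\mathbb E[r(p)g_Z(p)]$. At each rate, thresholding $g_Z$ is optimal, even among rules that see all of $x_1$.*

(All proofs are in Appendix A.) The function $g_Z$ is the population target of the Diff-01 regression in [1].

### 3.3 Optimisation Objective

For a rule of rate $\tau$, define the *gain per deferral* and its optimal value by
$$\gamma(r)=\frac{\mathbb E[r(p)g_Z(p)]}{\tau},\qquad \gamma^*=\max_{r:\ \mathbb Er=\tau}\gamma(r).$$
Both depend on $Z$. The *price of obliviousness* against generalists is
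$$\Pi_{\rm gen}(L)=\sup_{\mu,\tau}\ \inf_{r:\ \mathbb Er=\tau}\ \sup_{Z\text{ generalist}}\ \frac{\gamma^*}{\gamma(r)},$$
with $0/0=1$. We define $\Pi_{\rm all}(L)$ in the same way, with $Z$ unrestricted. For a single score, $\mathrm{CR}(S)$ denotes the supremum of $\gamma^*/\gamma(r_S)$ over $\mu$, $\tau$ and generalists.

### 3.4 Relation to Existing Work

Proposition 3.1 is [1, Proposition 3.1] conditioned on what model 1 sees. The quantity (1) is the classical value of information [4], also known as additive Bayes leakage [5]. Its first term is a D-norm in extreme value theory [6].

It is known that weak information is valuable mainly near indifference between actions [7, 8]. This is the intuition behind Theorem 4.2(b) below, and we do not regard the two-class case of that theorem as new.

## 4 From Confidence to Randomised Scores

### 4.1 When Does a Single Score Suffice?

Call $Z$ *all-or-nothing* if, almost surely, either all its coordinates are equal or at most one is non-zero. Such evidence leaves the posterior unchanged or reveals the label.

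**Theorem 4.1.** *Let $L\ge3$ and let $Z$ be arbitrary. Confidence-based deferral is optimal for every $\mu$ and $\tau$ if and only if $Z$ is all-or-nothing.*

Exact optimality is therefore rare. The next result settles approximate optimality for all scores.

**Theorem 4.2.** *For every $L\ge2$:*

*(a) $\mathrm{CR}(u)\le L-1$.*

*(b) If $\mathrm{CR}(S)<\infty$, then $u(p)>u(p')$ implies $S(p)>S(p')$.*

*(c) Every score satisfies $\mathrm{CR}(S)\ge L-1$.*

**Success mode: two classes.** For $L=2$, confidence and $u$ induce the same order. Confidence is then optimal against every generalist.

**Failure mode: three or more classes.** Compare $(0.55,0.45,0)$ with $(0.39,0.305,0.305)$, padded with zeros if $L>3$. The first has larger $u$. Confidence, entropy and the probability gap all prefer to defer the second. By (b), all three scores have $\mathrm{CR}=\infty$. This failure needs no specialist, miscalibration or distribution shift.

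### 4.2 The Price of Obliviousness for Generalists

The logit margin measures how strong the evidence must be to change the prediction. It ignores how many classes could overtake the leader, and how much probability is at stake. We account for these by drawing a rank $n$ and a floor $\theta$, and using the score
$$R_{n,\theta}(p)=\frac{p_{(n+1)}}{\max(p_{(1)},\theta)}.\tag{2}$$
The rank $n\in[L-1]$ has probability $1/(nH_{L-1})$, where $H_{L-1}=\sum_{n<L}1/n$. Independently, $\theta$ has the law $\nu$ with an atom of mass $1/(1+\ln L)$ at $1/L$ and density $1/(\theta(1+\ln L))$ on $(1/L,1]$.

**Theorem 4.3.** *With $D=\lfloor\log_2L\rfloor-1$,*
$$\frac{D(D+1)}{204}\le\Pi_{\rm gen}(L)\le H_{L-1}(1+\ln L).$$
*The randomised score (2) achieves the upper bound for all $\mu$ and $\tau$.*

For $L=1000$, the upper bound is about 59, against 999 for the best single score. The lower bound shows that neither logarithm can be removed, even by a rule designed for the particular $\mu$.

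### 4.3 Guarantees Independent of the Number of Classes

To handle arbitrarily large label spaces, we replace rank by cumulative mass. Let $q_m(p)=p_{(j)}$, where $j\ge2$ is the first index with $p_{(2)}+\dots+p_{(j)}\ge m$. Set $q_m(p)=0$ if there is no such index. For integers $k,l\ge1$, define
$$S_{k,l}(p)=\frac{q_{2^{-k}}(p)}{\max(p_{(1)},2^{-l})}.\tag{3}$$

**Theorem 4.4.** *Let $\psi_1\ge\psi_2\ge\dots\ge0$ satisfy $\sum_k(2k-1)\psi_k=1$. Let $r$ use $S_{k,l}$ with probability $\psi_{\max(k,l)}$. For every $L$, $\mu$, $\tau$, generalist and integer $K\ge1$,*
$$\gamma(r)\ge\frac{\psi_K}{2}\big(\gamma^*-2^{1-K}\big).$$

In particular, when the optimal gain per deferral is a constant, one fixed randomised score earns a constant fraction of it. The next theorem shows that this family achieves every guarantee of this kind, up to constant factors.

Call a non-decreasing $\varphi\colon(0,1]\to(0,1]$ *attainable* if there is a $c>0$ with the following property. For every $L$, $\mu$ and $\tau$, some oblivious rule of rate $\tau$ satisfies $\gamma(r)\ge c\,\varphi(\gamma^*)\,\gamma^*$ against all generalists with $\gamma^*>0$.

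**Theorem 4.5.** *The function $\varphi$ is attainable if and only if $\sum_{k\ge1}k\,\varphi(2^{-k})<\infty$. In that case, a fixed distribution over the scores (3) attains it.*

For example, a loss factor of $\log^2(1/\gamma^*)\,(\log\log(1/\gamma^*))^b$ for small $\gamma^*$ can be guaranteed exactly when $b>1$.

One may also pay for obliviousness with extra deferrals.

**Theorem 4.6.** *For every $K\ge1$, $L$, $\mu$ and $\tau$, there is an oblivious rule $r$ of rate at most $2K^2\tau$ such that*
$$\mathbb E[r\,g_Z]\ge\tau\big(\gamma^*-2^{1-K}\big)\quad\text{for every generalist }Z,\tag{4}$$
*where $\gamma^*$ is the optimum at rate $\tau$. For some $L$, $\mu$ and $\tau$, every rule satisfying (4) has rate $\Omega(K^2)\,\tau$.*

Thus matching the optimal accuracy to within $\varepsilon\tau$ costs a factor $\Theta(\log^2(1/\varepsilon))$ in deferrals in the worst case.

### 4.4 The Price of Obliviousness for Specialists

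**Theorem 4.7.** *For every $L\ge2$,*
$$L(L-1)\big(1+\ln(L/2)\big)\le\Pi_{\rm all}(L)\le L(L-1)(1+\ln L).$$
*No single score has a finite ratio against all $Z$.*

Together with Theorem 4.3, this separates the two possible causes of failure. Against generalists, a different oblivious rule reduces the loss to a polylogarithmic factor. Against specialists, every oblivious rule suffers a polynomial loss, which supports the use of learned rules in [1].

### 4.5 Relation to Existing Work

Earlier guarantees for confidence assume that it already tracks the gain. Lemma 4.1 of [1] assumes that the two order the inputs identically. Kotte [9] proves threshold optimality when the second model has constant accuracy. Zhang et al. [10] bound the excess risk by a calibration error plus the deviation of the second model's loss from a constant. Our upper bounds apply when neither condition holds, and our lower bounds cover every oblivious rule.

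Peale et al. [11] construct a router that is near-optimal across losses and costs. It uses higher-order calibration, which supplies the information about the second model that we withhold. Liang et al. [12] recommend the logit margin for selective classification because its ordering is invariant to logit scaling. Theorem 4.2 singles it out for a different reason, which persists under perfect calibration.

Guessing a scale at random is the classify-and-select technique of Awerbuch et al. [13]. Logarithmically spread thresholds such as $\nu$ are standard in online search [14]. Goel and Meyerson [15] use majorisation to approximate many symmetric objectives at once, and Lemma A.5 is in that spirit. We know of no earlier bounds on the quantities in Table 1.

## 5 A Worked Illustration

Let the $Z_y$ be independent Fréchet variables with shape $\alpha>1$ and mean one. Then $\max_yp_yZ_y$ has the law of $\|p\|_\alpha Z_1$, so
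$$g_Z(p)=\|p\|_\alpha-\|p\|_\infty.$$
As $\alpha\downarrow1$, this tends to the gain of a perfect second model. Larger $\alpha$ gives smaller gains.

| Model 1 is uniform on | Perfect evidence | $\alpha=1.5$ | $\alpha=5$ |
|---|---|---|---|
| 2 classes | 0.500 | 0.294 | **0.074** |
| 10 classes | 0.900 | **0.364** | 0.058 |
| 1000 classes | **0.999** | 0.099 | 0.003 |

*Table 2: Gains computed from the formula, for $L=1000$. The best input to defer is in bold.*

Each generalist prefers a different input. Confidence always chooses the last row, which yields 4% of the best gain when $\alpha=5$. In the label-noise experiments of [1], the advantage of learned rules is attributed to abandoning the least confident inputs. Table 2 shows that limited evidence alone can make this behaviour optimal.

## 6 Conclusion and Future Work

Under added evidence, the price of obliviousness is $\Theta(\log^2L)$ against generalists and $(1+o(1))L^2\ln L$ in general. Against generalists it can also be bounded in terms of the available gain alone. A single score cannot reach these guarantees, and confidence has no finite guarantee once $L\ge3$.

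The sharp constant in Theorem 4.3 remains open. It would also be useful to treat partial symmetry, such as evidence that respects a class hierarchy, and to test the scores (3) on trained networks.

# Appendix

## A Proofs

We write $g=g_Z$. For a generalist, $g$ is symmetric, so in §A.3–A.7 we take all probability vectors to be sorted: $p_1\ge\dots\ge p_L$. Since $\mathbb EZ_1=1$, we then have
$$g(p)=\mathbb E\Big(\max_{j\ge2}p_jZ_j-p_1Z_1\Big)_+.\tag{5}$$

### A.1 Proof of Proposition 3.1

We start with a lemma that turns pointwise comparisons into guarantees at every rate. Call a measurable $\ell\colon\Delta_L\to[0,\infty)$ a *certificate* for $S$ if
$$S(p)\ge S(p')\ \Longrightarrow\ g(p)\ge\ell(p').$$
A certificate may depend on $Z$.

**Lemma A.1.** *If $\ell$ is a certificate for $S$, then $\mathbb E[r_Sg]\ge\mathbb E[r'\ell]$ for every rule $r'$ of rate $\tau$. Consequently, if the certificates of a randomised score average to at least $c(g-\varepsilon)$ pointwise, where $c\ge0$, then its rule has $\gamma(r)\ge c(\gamma^*-\varepsilon)$.*

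*Proof.* Write
$$\mathbb E[r_Sg-r'\ell]=\mathbb E[\min(r_S,r')(g-\ell)]+\mathbb E[(r_S-r')_+\,g]-\mathbb E[(r'-r_S)_+\,\ell].$$
Taking $p=p'$ in the definition shows that $g\ge\ell$, so the first term is non-negative.

If $r_S(p)>r'(p)$, then $S(p)$ is at least the threshold. If $r_S(p')<r'(p')$, then $S(p')$ is at most the threshold. Hence $g(p)\ge\ell(p')$ for every such pair. The weights $(r_S-r')_+$ and $(r'-r_S)_+$ have equal expectation, so the second term is at least the third.

For the consequence, take $r'$ optimal and average over the score. ∎

*Proof of Proposition 3.1.* Given $x_1$, model 1 is correct with probability $\max_yp_y$. Model 2 is correct with probability
$$\sum_yp_y\,\mathbb E\big[Z_y\mathbf 1[h^{(2)}=y]\big]=\mathbb E\max_yp_yZ_y\ge\max_yp_y.$$
This gives the accuracy formula. A rule depending on $x_1$ can be replaced by its conditional expectation given $p$ without changing its rate or accuracy. Optimality follows from the first claim of Lemma A.1 with $S=\ell=g$. ∎

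### A.2 Proof of Theorem 4.1

Suppose $Z$ is all-or-nothing. Let $C$ be the event that its coordinates are equal, and let $b=\mathbb E[Z_1\mathbf 1_C]$. Off $C$, we have $\max_yp_yZ_y=\sum_yp_yZ_y$. Hence $g(p)=(1-b)(1-\max_yp_y)$, and confidence is optimal.

Conversely, suppose confidence is always optimal. Taking $\mu$ uniform on two points and $\tau=1/2$ shows that $\max_y p_y<\max_y p'_y$ implies $g(p)\ge g(p')$.

Let $p$ and $p'$ both have largest entry $1/2$. Since $L\ge3$, moving $p$ towards the uniform vector lowers its largest entry. Continuity of $g$ gives $g(p)\ge g(p')$, and exchanging roles gives equality.

For distinct $i,j,k$, apply this to $(e_i+te_j+(1-t)e_k)/2$ at $t=0,\frac12,1$. We obtain
$$\mathbb E\big[\max(Z_i,Z_j)+\max(Z_i,Z_k)-\max(2Z_i,Z_j,Z_k)\big]=0.$$
The integrand is non-negative, so almost surely it vanishes for all triples at once.

For such a realisation, let $j,k,i$ be distinct indices of the largest, second largest and smallest coordinates. Then $Z_j+Z_k=\max(2Z_i,Z_j)$. Hence either $Z_k=0$ or all coordinates are equal. ∎

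### A.3 Proof of Theorem 4.2

We first introduce a family of generalists. For $\rho\in(0,1)$ and $t\in[0,1]$, mark each class independently with probability $\rho$. Let $\kappa=\rho+(1-\rho)t\le1$. Set $Z_y=1/\kappa$ for marked classes and $Z_y=t/\kappa$ for the others. We call this the *$(\rho,t)$-shortlist*.

**Lemma A.2.** *For the $(\rho,t)$-shortlist,*
$$g(p)=\frac1\kappa\sum_{j\ge2}\rho(1-\rho)^{j-1}(p_j-tp_1)_+.$$

*Proof.* The integrand of (5) vanishes if class 1 is marked or no class is marked. If the first marked class is $j\ge2$, it equals $(p_j-tp_1)_+/\kappa$. ∎

*Proof of (a).* The function $\phi(v)=\mathbb E(Z_2-Z_1/v)_+$ is non-decreasing on $(0,1]$. Set $\phi(0)=0$. By (5) and exchangeability,
$$p_2\,\phi(u(p))\le g(p)\le\sum_{j\ge2}p_j\,\phi(p_j/p_1)\le(1-p_1)\,\phi(u(p)).$$
If $v=u(p)\ge v'=u(p')$, then
$$p_2\ge\frac{v}{1+(L-1)v}\ge\frac{v'}{1+(L-1)v'}\ge\frac{1-p_1'}{L-1}.$$
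Thus $g/(L-1)$ is a certificate for $u$, and Lemma A.1 applies.

*Proof of (b).* Suppose $u(p)>u(p')$ but $S(p)\le S(p')$. The $(\frac12,u(p'))$-shortlist has $g(p')=0<g(p)$. Give $p$ mass $\delta$ and $p'$ mass $1-\delta$, and let $\tau=\delta$. Then $r_S(p)\le\delta$, so $\gamma(r_S)\le\delta g(p)=\delta\gamma^*$. Letting $\delta\to0$ gives $\mathrm{CR}(S)=\infty$.

*Proof of (c).* We may assume $\mathrm{CR}(S)<\infty$. For $0<v'<v<1$, let $\mu$ be uniform on $p\propto(1,v,0,\dots,0)$ and $p'\propto(1,v',\dots,v')$, and let $\tau=1/2$. By (b), $r_S$ defers only $p$.

Perfect evidence is the generalist $Z=Le_J$ with $J$ uniform. Its gain is $1-p_1$, so
$$\mathrm{CR}(S)\ge\frac{(L-1)v'}{1+(L-1)v'}\cdot\frac{1+v}{v}.$$
Let $v'\uparrow v$ and then $v\downarrow0$. ∎

### A.4 Proof of Theorem 4.3

**Upper bound.** The following lemma explains the random floor.

**Lemma A.3.** *Let $f(a,q)=\mathbb E(qX-aY)_+$, where $X,Y\ge0$ are integrable, and let $a'\in[1/L,1]$. If $q/\max(a,\theta)\ge q'/\max(a',\theta)$, then*
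$$f(a,q)\ge\frac{\theta}{a'}\,\mathbf 1[\theta\le a']\,f(a',q').$$
*Under $\theta\sim\nu$, the right side has mean $f(a',q')/(1+\ln L)$.*

*Proof.* Assume $\theta\le a'$, and put $\bar a=\max(a,\theta)$. Monotonicity and homogeneity give
$$f(a,q)\ge f(\bar a,q)=\bar a\,f(1,q/\bar a)\ge\theta f(1,q'/a')=\frac\theta{a'}f(a',q').$$
For the mean, note that $(1+\ln L)\,\mathbb E_\nu\big[\theta\,\mathbf 1[\theta\le a']\big]=1/L+(a'-1/L)=a'$. ∎

Define $f_n(a,q)=\mathbb E\big(q\max_{2\le j\le n+1}Z_j-aZ_1\big)_+$. We claim that
$$\max_{n<L} f_n(p_1,p_{n+1})\le g(p)\le\sum_{n=1}^{L-1}\frac{f_n(p_1,p_{n+1})}{n}.\tag{6}$$
The left inequality follows from (5). For the right one, let $J$ be the smallest index maximising $p_jZ_j$. Since $p$ is sorted, $J=n+1$ forces $Z_{n+1}>Z_i$ for all $i\le n$. Therefore
$$g(p)\le\sum_{n=1}^{L-1}\mathbb E\Big[(p_{n+1}Z_{n+1}-p_1Z_1)_+\,\mathbf 1[Z_{n+1}>Z_i\text{ for }2\le i\le n]\Big].$$
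The $n$ events that a given one of $Z_2,\dots,Z_{n+1}$ is their strict maximum are disjoint. By exchangeability, they contribute equally to $f_n(p_1,p_{n+1})$. The $n$th summand is one of these contributions, which proves (6).

By Lemma A.3 and the left side of (6), the function
$$p'\mapsto\frac{\theta}{p_1'}\,\mathbf 1[\theta\le p_1']\,f_n(p_1',p_{n+1}')$$
is a certificate for $R_{n,\theta}$. By the right side of (6), these certificates average to at least $g/(H_{L-1}(1+\ln L))$. Lemma A.1 gives the upper bound.

**Lower bound.** We construct many generalists such that no input is nearly optimal for more than a bounded number of them.

**Lemma A.4.** *Let $D\ge1$ and $L\ge2^{D+1}$. There exist $\mu$, $\tau$, generalists with gains $g_{k,l}$, and numbers $\gamma_{k,l}\ge2^{-7l}$, indexed by $1\le k\le l\le D$, with two properties. The generalist $(k,l)$ has $\gamma^*\ge\gamma_{k,l}$. Every rule $r$, of any rate, satisfies*
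$$\sum_{k,l}\frac{\mathbb E[r\,g_{k,l}]}{\gamma_{k,l}}\le102\,\mathbb E[r].\tag{7}$$

*Proof.* Put $u_d=d/(d+1)$. For an index $(k,l)$, write $n=2^{l-k}$ and $d=k+l$. Let $p^{k,l}$ have one entry $2^{-l}$, then $n$ entries $u_d2^{-l}$, with the remaining mass spread evenly over the other classes.

The first $n+1<L$ entries sum to less than $2^{-l}+2^{-k}\le1$. Each is at least $2^{-l-1}\ge1/L$. Hence the remaining entries are at most $1/L\le2^{-l-1}$.

Let $\mu$ be uniform on these $D(D+1)/2$ vectors, and let $\tau$ be the mass of one. Let $g_{k,l}$ be the gain of the shortlist with $\rho=1/(2n)$ and $t=u_{d-1}$. Put $\gamma_{k,l}=g_{k,l}(p^{k,l})$. Deferring exactly $p^{k,l}$ shows that $\gamma^*\ge\gamma_{k,l}$.

Since $t\ge1/2$, the evenly spread entries contribute nothing in Lemma A.2. For any index $(k',l')$, with associated $n'$ and $d'$, we get
$$g_{k,l}(p^{k',l'})=\frac{1-\rho}{\kappa}\big(1-(1-\rho)^{n'}\big)\,2^{-l'}\,(u_{d'}-u_{d-1})_+.$$
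Now $1-(1-\rho)^n\ge1-e^{-1/2}>1/3$, and $u_d-u_{d-1}=1/(d(d+1))\ge1/(6l^2)$. Thus
$$\gamma_{k,l}\ge\frac{2^{-l}}{36l^2}\ge2^{-7l}.$$

Put $i=k'-k$ and $j=l'-l$. We have $1-(1-\rho)^{n'}\le\min(1,n'/n)=\min(1,2^{j-i})$. The increments of $u_d$ decrease, so
$$(u_{d'}-u_{d-1})_+\le(i+j+1)_+\,(u_d-u_{d-1}).$$
Combining these bounds,
$$\frac{g_{k,l}(p^{k',l'})}{\gamma_{k,l}}\le3\,(i+j+1)_+\,2^{-\max(i,j)}.$$
The sum of $(i+j+1)_+$ over integer pairs with $\max(i,j)=M$ is $(2M+1)^2$ for $M\ge0$, and zero for $M<0$. Hence every $p$ in the support of $\mu$ satisfies
$$\sum_{k,l}\frac{g_{k,l}(p)}{\gamma_{k,l}}\le3\sum_{M\ge0}(2M+1)^22^{-M}=102.$$
Multiplying by $r(p)$ and taking expectations gives (7). ∎

If a rule of rate $\tau$ has ratio at most $R$ on this instance, each term in (7) is at least $\tau/R$. Thus $R\ge D(D+1)/204$. The case $D=0$ is trivial. ∎

### A.5 Proof of Theorem 4.4

For $a\ge0$ and $v=(v_2,\dots,v_L)\ge0$, define
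$$F(a;v)=\mathbb E\Big(\max_{j\ge2}v_jZ_j-aZ_1\Big)_+,\qquad |v|=\sum_jv_j.$$
Then $g(p)=F(p_1;p_2,\dots,p_L)$. The following properties are immediate from the definition:

- $F$ is positively homogeneous in $(a,v)$, and $F(a;v)\le|v|$.
- In $a$, it is non-increasing and 1-Lipschitz.
- In $v$, it is symmetric, convex, non-decreasing, and subadditive over disjoint supports.

The next lemma compares gains through mass alone, which is what removes the dependence on $L$.

**Lemma A.5.** *Suppose $w\ne0$, and every entry of $v$ is at most every positive entry of $w$. Then*
$$F(a;v)\le\max\big(1,|v|/|w|\big)\,F(a;w).$$

*Proof.* Let $q$ be the smallest positive entry of $w$. Let $f(n)$ be the value of $F(a;\cdot)$ on a vector with $n$ entries equal to $q$ and the rest zero. By exchangeability, for $0\le n\le L-2$,
$$f(n+1)-f(n)=\mathbb E\big(qZ_L-\max\{aZ_1,qZ_2,\dots,qZ_{n+1}\}\big)_+.$$
These increments are non-negative and non-increasing. Extend $f$ linearly between integers and as a constant beyond $L-1$. The extension is concave and non-decreasing, with $f(0)=0$.

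Let $B$ contain each index $j$ independently with probability $v_j/q$. Then $v=\mathbb E[q\mathbf 1_B]$. Convexity of $F$ and concavity of $f$ give
$$F(a;v)\le\mathbb Ef(|B|)\le f(|v|/q).$$

Suppose $w$ has $n$ positive entries, and put $z=|w|/q\ge n$. Averaging $w$ over permutations of its support does not increase $F$. It produces $n$ entries equal to $(z/n)q$. Since $F(a;\lambda v')\ge\lambda F(a;v')$ for every $v'$ and $\lambda\ge1$,
$$F(a;w)\ge(z/n)f(n)\ge f(z).$$
Finally, monotonicity and concavity give $f(|v|/q)\le\max(1,|v|/|w|)\,f(z)$. ∎

**Lemma A.6.** *For every generalist and $K\ge1$, the scores $S_{k,l}$ with $k,l\le K$ have certificates satisfying*
$$g\le2^{1-K}+2\sum_{k,l\le K}\ell_{k,l}.$$

*Proof.* Fix $p'$. Let $l'$ be the least $l\in[K]$ with $2^{-l}\le p_1'$, or $K$ if there is none. Put $\theta=2^{-l'}$ and $a'=\max(p_1',\theta)$. In either case,
$$a'\le2\theta,\qquad a'\le p_1'+2^{-K}.$$

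Let $T_j=p_2'+\dots+p_j'<1$. For $k\in[K]$, let $v^k$ keep the entries $p_j'$ with $T_j\in[2^{-k},2^{1-k})$ and set the others to zero. The entries with $j\ge2$ in no such block have total mass below $2^{-K}$. The properties of $F$ therefore give
$$g(p')\le2^{1-K}+\sum_{k\le K}F(a';v^k).$$
Define $\ell_{k,l}(p')=\frac12\mathbf 1[l=l']\,F(a';v^k)$. It remains to check the certificate property when $l=l'$ and $v^k\ne0$.

Put $m=2^{-k}$ and $q'=q_m(p')>0$. All entries of $v^k$ are at most $q'$, and $|v^k|<2m$.

Suppose $S_{k,l'}(p)\ge S_{k,l'}(p')$. Put $a=\max(p_1,\theta)$ and $\lambda=a/a'\ge1/2$. Then $q_m(p)\ge\lambda q'>0$. Let $w$ keep $p_2,\dots,p_j$, where $j$ is the index defining $q_m(p)$. Then $|w|\ge m$, and all positive entries of $w/\lambda$ are at least $q'$. By Lemma A.5,
$$F(a';v^k)\le2\lambda F(a';w/\lambda)=2F(a;w)\le2g(p).\qquad∎$$

*Proof of Theorem 4.4.* Each score with $k,l\le K$ has probability at least $\psi_K$. Give all other scores the zero certificate. By Lemma A.6, the certificates average to at least $\frac{\psi_K}2(g-2^{1-K})$. Apply Lemma A.1. ∎

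### A.6 Proof of Theorem 4.5

Suppose the series converges. Set $\psi_k=c_0\,\varphi(\min(1,2^{3-k}))$, with $c_0>0$ chosen so that $\sum_k(2k-1)\psi_k=1$. Given $\gamma^*\in(0,1]$, choose $K$ with $2^{2-K}\le\gamma^*<2^{3-K}$. Theorem 4.4 gives
$$\gamma(r)\ge\frac{\psi_K\gamma^*}{4}\ge\frac{c_0}4\,\varphi(\gamma^*)\,\gamma^*.$$

Conversely, suppose $\varphi$ is attainable with constant $c$. On the instance of Lemma A.4, the promised rule has
$$\mathbb E[r\,g_{k,l}]\ge c\,\tau\,\varphi(2^{-7l})\,\gamma_{k,l}.$$
By (7), $c\sum_{l\le D}l\,\varphi(2^{-7l})\le102$ for every $D$. Monotonicity gives
$$\sum_{k=7l}^{7l+6}k\,\varphi(2^{-k})\le91\,l\,\varphi(2^{-7l}),$$
so the full series converges. ∎

### A.7 Proof of Theorem 4.6

**Upper bound.** If $2K^2\tau\ge1$, defer everything. Otherwise run $2K^2$ rounds, using each $S_{k,l}$ with $k,l\le K$ twice. In round $t$, defer the highest-scoring mass $\tau$ not yet deferred. Formally, $r_t=(1-\sum_{i<t}r_i)\chi_t$, where $\chi_t$ is a threshold rule for that round's score, chosen so that $\mathbb Er_t=\tau$. The rule $r=\sum_tr_t$ is oblivious and has rate $2K^2\tau$.

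Fix a generalist. Let $b_t=\inf\{g(p):r_t(p)>0\}$ and $b=\sum_tb_t$.

If $r(p')<1$, then $\chi_t(p')<1$ in every round. So every input deferred in a round scores at least as high as $p'$ in that round. Lemma A.6 then gives $g(p')\le b+2^{1-K}$.

Let $r^*$ be optimal at rate $\tau$. Treating the sets $\{r=1\}$ and $\{r<1\}$ separately,
$$\tau\gamma^*\le\tau b+\mathbb E[r^*(g-b)_+]\le\tau b+\mathbb E[r(g-b)_+]+2^{1-K}\tau.$$
Also, $\mathbb E[r\min(g,b)]\ge\sum_t\tau b_t=\tau b$. Since $g=\min(g,b)+(g-b)_+$, this proves (4).

**Lower bound.** For $K\ge9$, use Lemma A.4 with $D=\lfloor(K-2)/7\rfloor$. Then $\gamma_{k,l}\ge2^{2-K}$, so (4) makes each term in (7) at least $\tau/2$. Hence $\mathbb Er\ge\tau D(D+1)/408$. ∎

### A.8 Proof of Theorem 4.7

In this subsection, subscripts are class labels and vectors are not sorted. Let $h(p)$ be the predicted class.

**Upper bound.** Put $f_{ij}(a,q)=\mathbb E(qZ_j-aZ_i)_+$. When $h(p)=i$,
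$$\max_{j\ne i}f_{ij}(p_i,p_j)\le g(p)\le\sum_{j\ne i}f_{ij}(p_i,p_j).$$
Draw an ordered pair $i\ne j$ uniformly, draw $\theta\sim\nu$, and use the score $\mathbf 1[h(p)=i]\,p_j/\max(p_i,\theta)$. It has the certificate
$$\ell(p')=\mathbf 1[h(p')=i,\ \theta\le p_i']\,\frac{\theta}{p_i'}\,f_{ij}(p_i',p_j').$$
Indeed, if $\ell(p')>0$, then $p'$ has positive score. Any $p$ scoring at least as high has $h(p)=i$, and Lemma A.3 applies. The certificates average to at least $g/(L(L-1)(1+\ln L))$, so Lemma A.1 gives the bound.

**Lower bound.** Fix $v\in(0,1)$, an integer $M\ge1$, and $\delta\in(0,1-v)$. Define
$$v_k=v(1-\delta^{M+2-k})\quad(0\le k\le M+1),$$
$$b_k=v^2(1-k/M),\qquad a_k=\frac1{1+v_k+(L-2)b_k}\quad(0\le k\le M).$$
The $v_k$ decrease and lie in $(v^2,v)$. The $a_k$ increase.

For $i\ne j$ and $0\le k\le M$, let $p^{ijk}$ put mass $a_k$ on $i$, mass $v_ka_k$ on $j$, and mass $b_ka_k$ on every other class. Let $\mu$ be uniform on these vectors, and let $\tau$ be the mass of one.

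The evidence indexed by $(i,j,k)$ is a bit with $\mathbb P(s=1\mid y)=(1-v)z_y$, where
$$z_j=1,\qquad z_i=v_{k+1},\qquad z_y=\sqrt{v_{k+1}}\ \text{ for all other }y.$$
Consider its effect on $p^{i'j'k'}$, in which every other class has less than $v$ times the leader's probability.

- The likelihoods of $s=0$ lie in $[v,1]$, so this outcome never changes the prediction.
- For $s=1$, every ratio $z_{i'}/z_y$ exceeds $v$, except $z_i/z_j=v_{k+1}$. The only possible change is therefore from $i$ to $j$. Since $v_{k+1}>b_{k'}$, this requires $(i',j')=(i,j)$.

It follows that
$$g(p^{i'j'k'})=\mathbf 1[(i',j')=(i,j)]\,(1-v)\,a_{k'}\,(v_{k'}-v_{k+1})_+.\tag{8}$$
This vanishes for $k'>k$. For $k'\le k$,
$$v_{k'}-v_{k+1}\le v\delta^{M+1-k}=\frac{v_k-v_{k+1}}{1-\delta}.$$

Let $r$ have rate $\tau$ and ratio at most $R$. Fix $(i,j)$ and put $w_k=r(p^{ijk})$. Comparing $r$ with the rule that defers exactly $p^{ijk}$ gives
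$$A_k:=\sum_{k'\le k}w_{k'}a_{k'}\ge\frac{(1-\delta)a_k}{R}.$$
Summation by parts yields
$$\sum_{k=0}^Mw_k=\frac{A_M}{a_M}+\sum_{k<M}A_k\Big(\frac1{a_k}-\frac1{a_{k+1}}\Big)\ge\frac{1-\delta}R\Big(1+\sum_{k<M}\Big(1-\frac{a_k}{a_{k+1}}\Big)\Big).$$
The values of $r$ sum to one over the support of $\mu$. Sum the last display over the $L(L-1)$ pairs, let $\delta\to0$, and then let $M\to\infty$. The sum over $k$ converges as a Riemann sum, giving
$$\Pi_{\rm all}(L)\ge L(L-1)\Big(1+\ln\frac{1+v+(L-2)v^2}{1+v}\Big).$$
Letting $v\uparrow1$ proves the lower bound.

**Single scores.** Take two of the vectors above with different pairs $(i,j)$. By (8), each has evidence under which it gains and the other does not. One of them has score no larger than the other's. The two-point argument of Theorem 4.2(b) then gives an infinite ratio. ∎

## B Limitations

The upper bounds assume exact posteriors and conditionally independent evidence, which trained networks need not satisfy. If the true conditional gain is uniformly within $\varepsilon$ of some $g_Z$, then $\gamma(r)$ and $\gamma^*$ each change by at most $\varepsilon$. The lower bounds remain valid for any larger family of cascades.

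The results concern population quantities, and we have not analysed the estimation of score quantiles. The guarantees are worst-case, so confidence may still outperform our rules on a particular dataset. We ran no experiments.
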